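\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\OPT}{\mathrm{OPT}}

\title{Crawling and Indexing Ephemeral Content\\ without a Traffic Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a crawler of ephemeral content that feeds an indexing engine. In each period at most $M$ sources are crawled and at most $K>M$ items are indexed, and fetched items may wait in a queue. The current values of all items are observed and never increase. Otherwise the traffic is arbitrary. We give an index policy that earns at least a fraction $1/(1+\theta+\theta/M)$ of the clairvoyant optimum, where $\theta$ is an explicit function of $K/M$, and we show that no deterministic policy guarantees more than $1/(1+\theta)$. The optimal deterministic ratio therefore tends to $(4-\sqrt2)/7$ as $M$ and $K/M$ grow. For $M=1$ it equals $K/(3K-1)$. If $M$ is large and each source holds $o(K)$ items of positive value, a randomized policy approaches the better ratio $(1-e^{-\theta})/\theta$. No randomized policy exceeds $1/\theta$. For a crawler with no indexing constraint that must follow links in trees of at most $B$ pages, the optimal deterministic ratio tends to $1/(1+e)$ as $B\to\infty$ with $B=o(M)$.
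\end{abstract}

\noindent\textbf{Key-words:} Crawler, Indexing Engine, Ephemeral Content, Index Policy, Competitive Analysis

\section{Introduction}

A news story or a forum post is useful to a search engine only while people are looking for it. Before it can be served, a crawler has to fetch it and an indexing engine has to process it. Both have limited capacity, and either can be the bottleneck. A few prolific sites saturate the engine, whereas many sites with one good story each saturate the crawler.

Lefortier et al.\ \cite{LOSS} optimized crawling frequencies for such content. Avrachenkov and Borkar \cite{AB} treated the problem as a restless bandit \cite{Whittle} and derived an index policy for Poisson arrivals and exponentially decaying interest. For later work on that index and on related crawling models see \cite{NM,Azar,BF}. The interaction of a crawler with an indexing engine was analysed in \cite{TLNC,ADKNS} through queueing models in which one controls the number of active robots. Avrachenkov and Borkar close with two open directions: to bring the engine into their model, and to cope with unknown traffic parameters. We address both, the second by dispensing with a statistical model. A policy is compared with a clairvoyant schedule that knows the whole future.

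Without the engine this comparison is classical. The greedy rule earns half of the optimum, both in web monitoring \cite{WIC} and in the equivalent problem of broadcast scheduling \cite{KC,Chekuri}, and no deterministic rule does better \cite{CEGK}. The engine gives the clairvoyant a new advantage. While the engine is congested, it can use the crawler to fetch exactly those items that will still be valuable later. When the crawler is congested in turn, it feeds the engine from the queue.

We determine the size of this advantage. Suppose that $M$ sources can be crawled and $K>M$ items indexed per period, and that current item values are observed and never increase. For large $M$, the queue is worth to the clairvoyant, in the worst case, as much as multiplying both capacities by an explicit factor $\theta<1+1/\sqrt2$. It follows that the best ratio of a deterministic policy is $1/(1+\theta)$ up to a term of order $1/M$, and that an index policy attains it to that accuracy (Theorem~1). For large $M$ and small sources, randomization does strictly better, although it cannot pass $1/\theta$ (Theorem~2). A similar argument gives the limiting ratio $1/(1+e)$ when the work carried between periods is the following of links (Theorem~3). The guarantees apply to every sample path of the traffic in \cite{AB}. The impossibility results use items that lose their value without warning, and we do not claim them for exponential decay at known rates.

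The main step is Lemma~3, together with the traffic of Section~5 which shows that its constant is exact. Several other ingredients are borrowed. Schedules with and without buffers were compared for packet routing in \cite{ARSU}. The exponential discounting of Section~6 comes from online allocation \cite{MSVV,BJN}; see \cite{Patton} for a general form. Rounding with a random phase is standard in broadcast scheduling \cite{BCKN}, and the covering in Section~7 is a form of randomized doubling \cite{CK}.

\section{Model}

There are $N$ sources and periods $t=1,2,\dots$. An item $r$ is published at source $i(r)$ in period $a_r$ and has a value $\phi_r(t)\ge0$ for $t\ge a_r$. We assume only that finitely many items are published in each period and that every $\phi_r$ is nonincreasing. An item is \emph{live} while its value is positive. We call these data the \emph{traffic}. In \cite{AB} publications form Poisson processes and $\phi_r(t+1)=\alpha_{i(r)}\phi_r(t)$.

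In period $t$ the controller sees the items published so far and their current values. It then takes two actions.
\begin{enumerate}
\item It crawls at most $M$ sources. All items published so far at these sources are fetched.
\item It indexes at most $K$ fetched items, earning $\phi_r(t)$ for item $r$. Each item can be indexed once.
\end{enumerate}
Fetched items wait in an unlimited queue and may be indexed in any order. If $K\le M$ the crawler is never a constraint, so we assume $K>M$.

Let $R_H$ be the reward of a policy in periods $1,\dots,H$. Let $\OPT_H$ be the largest reward of any feasible schedule for the same traffic and periods. The policy is \emph{$c$-competitive} if $E[R_H]\ge c\,\OPT_H$ for all $N$, all $H$ and all traffic fixed in advance. Such a policy also earns at least a fraction $c$ of the optimal long run average reward under any probability law for the traffic.

Put $\kappa:=K/M$. Let $n$ be the least positive integer with $n(n+1)\ge2\kappa(\kappa-1)$, and define
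\begin{equation}\label{theta}
\theta:=1+\frac{2n(\kappa-1)}{2\kappa(\kappa-1)+n(n+1)}.
\end{equation}
The denominator exceeds $2(\kappa-1)^2+n^2\ge2\sqrt2\,n(\kappa-1)$, so $\theta<1+1/\sqrt2$. As $\kappa\to\infty$ we have $n/\kappa\to\sqrt2$ and $\theta\to1+1/\sqrt2$.

\section{Index policy}

We first relax the problem of a single period with no queue. Let $P_t$ be the set of vectors $z=(z_r)$, over the items published by period $t$, such that
\[
0\le z_r\le1,\qquad \sum_i\ \max_{r:\,i(r)=i}z_r\le M,\qquad \sum_r z_r\le K .
\]
An empty maximum is zero. The set $P_t$ is convex and compact, and it is closed under lowering coordinates towards zero. For weights $w\ge0$ put
\[
\Phi_t(w):=\max_{z\in P_t}\sum_r w_rz_r .
\]
Let $W_i(k)$ be the sum of the $k$ largest weights at source $i$, for $k$ from $1$ to the number of its items. Then $\Phi_t(w)$ is the value of the linear program
\begin{equation}\label{LP}
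\max_{p\ge0}\ \sum_{i,k}W_i(k)p_{ik}\quad\text{subject to}\quad
\sum_kp_{ik}\le1\ \ \forall i,\quad\sum_{i,k}p_{ik}\le M,\quad\sum_{i,k}kp_{ik}\le K .
\end{equation}
Indeed, given $z\in P_t$, let $p_{ik}$ be the measure of the levels $u\in(0,1]$ at which exactly $k$ items of source $i$ have $z_r\ge u$. This $p$ is feasible and its value is at least that of $z$. Conversely, given $p$, assign $\sum_{k\ge j}p_{ik}$ to the $j$th heaviest item of source $i$. This gives a point of $P_t$ with the same value.

Let $\lambda$ and $\nu$ be optimal multipliers for the last two constraints of (\ref{LP}). They are the prices of a crawl and of indexing an item. Define the index of source $i$ by
\[
\gamma_i:=\sum_{r:\,i(r)=i}(w_r-\nu)^+ .
\]
By complementary slackness, an optimal solution uses every source with $\gamma_i>\lambda$ in full and no source with $\gamma_i<\lambda$.

The \emph{index policy} acts as follows in period $t$.
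\begin{enumerate}
\item Set $w_r(t)=\phi_r(t)$ if $r$ was not indexed before period $t$, and $w_r(t)=0$ otherwise.
\item Find an optimal vertex of (\ref{LP}). Let $I$ be the set of sources it uses, and select the $K$ heaviest items of positive weight at these sources (all of them, if there are fewer).
\item If $|I|>M$, drop the source whose selected items have the least total weight. Crawl the remaining sources and index their selected items.
\end{enumerate}

\medskip\noindent\textbf{Lemma 1} The index policy is feasible, and its reward in period $t$ is at least $\frac{M}{M+1}\Phi_t(w(t))$.

\medskip\noindent\textbf{Proof:} Let $f\le M$ be the number of sources with $\sum_kp_{ik}=1$. At a vertex, the number of positive variables is at most the number of tight constraints other than $p\ge0$, which is at most $f+2$. If $f<M$, this gives $|I|\le M+1$. If $f=M$, no other source can be used and $|I|=M$.

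The vertex corresponds to an optimal $z\in P_t$ supported on the sources in $I$. Since $z_r\le1$ and $\sum_rz_r\le K$, the selected items weigh at least $\Phi_t(w(t))$. The third step loses at most a fraction $1/(M+1)$ of this weight. \hfill$\Box$

\section{Properties of schedules with a queue}

We show that any schedule can be imitated fractionally without a queue, and without delaying any item, if both capacities are multiplied by $\theta$. The items fetched by one crawl will be cut into pieces of length $L$. Short pieces need many additional crawls. Long pieces move much indexing work to the time of the original crawl. The next lemma balances the two effects.

\medskip\noindent\textbf{Lemma 2} There is a random variable $L$ with values in $\{n,n+1\}$ such that
\[
(\kappa-1)E[1/L]=\frac{E[L-1]}{2\kappa}=\theta-1 .
\]

\noindent\textbf{Proof:} We have $n(n-1)\le2\kappa(\kappa-1)\le n(n+1)$. Hence $(\kappa-1)/L-(L-1)/(2\kappa)$ is nonnegative at $L=n$ and nonpositive at $L=n+1$. Choose the law of $L$ so that it has mean zero, and let $\delta$ be the common value of the first two expressions in the statement. For both values of $L$,
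\[
L-1+\frac{n(n+1)}{L}=2n .
\]
Taking expectations gives $2\kappa\delta+n(n+1)\delta/(\kappa-1)=2n$. By (\ref{theta}), $\delta=\theta-1$. \hfill$\Box$

\medskip\noindent\textbf{Lemma 3} Suppose that a feasible schedule indexes a set $O$ of items, item $r$ in period $t_r\le H$. Then, for any weights $w_r(t)\ge0$ that are nonincreasing in $t\ge a_r$,
\[
\sum_{r\in O}w_r(t_r)\le\theta\sum_{t=1}^H\Phi_t(w(t)).
\]

\noindent\textbf{Proof:} Call a \emph{batch} the set of items of $O$ that are first fetched by the same crawl of the same source. Consider a batch fetched in period $s$. Number its items $1,\dots,m$ so that $s\le t_1\le\dots\le t_m$. For a fixed integer $L\ge1$, define the \emph{windows}
\[
J_j:=\{j,\dots,j+L-1\}\cap\{1,\dots,m\},\qquad 2-L\le j\le m .
\]
Windows with different $j$ are counted separately even if they coincide as sets. Assign $J_j$ to period $s$ if $j\le0$, and to period $t_j$ if $j\ge1$. Item $r$ lies in exactly $L$ windows, those with $r-L<j\le r$. Each of them is assigned to a period in $[s,t_r]$.

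Do this for every batch. Let $z^L_r(t)$ be $1/L$ times the number of windows that contain $r$ and are assigned to period $t$. For $r\in O$ we then have
\begin{equation}\label{cover}
\sum_tz^L_r(t)=1,\qquad z^L_r(t)=0\ \text{ unless }\ a_r\le t\le t_r .
\end{equation}

Now fix a period $t$. At most $M$ batches are fetched in it. Each contributes $L-1$ windows with $j\le0$, of sizes at most $1,2,\dots,L-1$. At most $K$ items are indexed in it, and each contributes one window of size at most $L$. Every window lies within one source. Therefore
\begin{align*}
\sum_i\ \max_{r:\,i(r)=i}z^L_r(t)&\le\frac{M(L-1)+K}{L}=M\Big(1+\frac{\kappa-1}{L}\Big),\\
\sum_rz^L_r(t)&\le\frac{M(L-1)}2+K=K\Big(1+\frac{L-1}{2\kappa}\Big).
\end{align*}
Take $L$ as in Lemma~2 and put $z(t)=E[z^L(t)]$. The left hand sides are convex functions of the vector, so for $z(t)$ they are at most $\theta M$ and $\theta K$. Also $z_r(t)\le1$. Thus $z(t)/\theta\in P_t$. By (\ref{cover}) and the monotonicity of the weights,
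\[
\sum_{r\in O}w_r(t_r)\le\sum_{t=1}^H\sum_rw_r(t)z_r(t)\le\theta\sum_{t=1}^H\Phi_t(w(t)).
\]
\hfill$\Box$

\section{Derivation of the competitive ratio}

We now construct the traffic on which the factor $\theta$ is attained. It consists of an opening phase of $K-M$ periods, followed by phases $n,n-1,\dots,1$, in this order, of $M$ periods each. Its length is $H_0:=K-M+nM$. Every item keeps its initial value for a prescribed time and then drops to zero.

\begin{itemize}
\item There are $Q$ \emph{bulk sources}. In period $1$ each publishes $\lceil\kappa\rceil$ short items and $n$ long items, all of value $1$. The short items last through the opening phase. The $j$th long item lasts through phase $j$.
\item In each period of phase $j$, each of $2M$ new sources publishes one \emph{flash item} of value $j$, which lasts for that period only.
\end{itemize}
We call this the \emph{basic traffic}. In a period of the opening phase the engine can earn at most $K$. In phase $j$ the live items of any source have total value at most $j$, so the crawler can fetch a value of at most $Mj$ per period. These bounds add up to
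\begin{equation}\label{A}
A:=K(K-M)+M^2\,\frac{n(n+1)}2 .
\end{equation}

\noindent\textbf{Lemma 4} Given any $M(K-M)$ bulk sources, and any $M$ of the flash items of each period after the opening phase, some schedule earns $\theta A$ from these alone.

\medskip\noindent\textbf{Proof:} In each period of the opening phase, crawl $M$ new sources among the given ones and index $K$ of their short items. In each period of phase $j$, crawl and index the $M$ given flash items. This earns $A$. In phase $j$ the engine still has room for $M(K-M)$ items. Use it for the $j$th long item of each given bulk source, which is waiting in the queue. This earns a further $nM(K-M)$, which equals $(\theta-1)A$ by (\ref{theta}) and (\ref{A}). \hfill$\Box$

\medskip

Against a deterministic policy we also arrange that everything it collects could have waited. Start from any \emph{nominal} traffic whose values vanish after some period $H$. Run the policy, and treat each item that it first fetches in a period $t\le H$ as follows. If the policy indexes the item in period $t$, the item keeps its current value through period $2H$ and then drops to zero. Otherwise its value is zero from period $t+1$ on. Values remain nonincreasing. Since the policy is deterministic, this rule defines a traffic that can be fixed in advance. We call it the \emph{modified} traffic. An item is \emph{untouched} if the policy never fetches it while its nominal value is positive.

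\medskip\noindent\textbf{Lemma 5} On the modified traffic, the policy earns a positive reward only from items that it indexes in the period in which it first fetches them. It earns their nominal value. If some schedule earns $W$ from untouched items in periods $1,\dots,H$, then $\OPT_{2H}\ge W+R_{2H}$.

\medskip\noindent\textbf{Proof:} The first two claims follow from the construction, and they show that $R_{2H}=R_H$. For the last, follow the given schedule up to period $H$. In period $H+t$, repeat the crawls that the policy made in period $t$ and index the items from which it then earned a positive reward. These items are not untouched, so they have not been used before, and they have kept their value. \hfill$\Box$

\medskip

We can now prove the main result.

\medskip\noindent\textbf{Theorem 1} Let $K>M\ge1$, and let $\theta$ be given by (\ref{theta}).

\smallskip\noindent(1) The index policy is $\dfrac1{1+\theta+\theta/M}$-competitive.

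\smallskip\noindent(2) No deterministic policy is $c$-competitive with $c>\dfrac1{1+\theta}$.

\smallskip\noindent(3) For $M=1$, the optimal deterministic ratio is exactly $\dfrac{K}{3K-1}$.

\smallskip\noindent In particular, the optimal deterministic ratio tends to $(4-\sqrt2)/7$ as $M\to\infty$ and $K/M\to\infty$.

\medskip\noindent\textbf{Proof:} (1) Let an optimal schedule index item $r\in O$ in period $t_r$. The weights $w_r(t)$ of the index policy are nonincreasing. For $r\in O$, either $w_r(t_r)=\phi_r(t_r)$, or the policy indexed $r$ before period $t_r$ and earned at least $\phi_r(t_r)$ for it. Hence
\begin{equation}\label{split}
\OPT_H\le R_H+\sum_{r\in O}w_r(t_r).
\end{equation}
By Lemmas~3 and~1, the last sum is at most $\theta(1+1/M)R_H$.

(2) Take as nominal traffic the basic traffic with $Q=MH_0+M(K-M)$. By Lemma~5 and the bounds leading to (\ref{A}), the policy earns $R\le A$ on the modified traffic. It makes at most $MH_0$ crawls in the first $H_0$ periods, so all items of at least $M(K-M)$ bulk sources are untouched. So are at least $M$ flash items in each period after the opening phase. Lemmas~4 and~5 give
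\[
\frac{R}{\OPT_{2H_0}}\le\frac{R}{\theta A+R}\le\frac1{1+\theta}.
\]

(3) Consider the policy that crawls the source whose $K$ best unindexed items have the largest total value, and indexes them. Inequality (\ref{split}) holds with the weights defined as before. Use the windows of Lemma~3 with $L=K$. A window consists of at most $K$ items of one source, so its weight in its assigned period is at most the reward of the policy in that period. At most $2K-1$ windows are assigned to a period, and each counts with coefficient $1/K$. By (\ref{cover}), the sum in (\ref{split}) is at most $(2-1/K)R_H$. This gives the ratio $K/(3K-1)$.

For the converse, take the following nominal traffic. There are $H+1$ sources that each publish $HK$ items of value $1$ in period $1$, lasting through period $H$. In each period $t\le H$, two new sources publish a flash item of value $K$ each. By Lemma~5 a deterministic policy earns $R\le HK$. Another schedule crawls in period $1$ a large source whose items are all untouched. In each later period it indexes an untouched flash item and $K-1$ items from the queue. Hence $\OPT_{2H}\ge(H-1)(2K-1)+R$. Letting $H\to\infty$ completes the proof. \hfill$\Box$

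\medskip\noindent\textbf{Remark:} The index policy never uses the queue, whereas part (2) allows the queue to be used freely. All items in the construction for part (2) are dead after period $2H_0$. It can therefore be repeated indefinitely on the same sources, and the bound also holds for the long run average reward.

\medskip\noindent\textbf{Remark:} If $\phi_r(t+1)\le\alpha\phi_r(t)$ for all $r$ and $t$, the first term in (\ref{split}) can be replaced by $\alpha R_H$. For the traffic of \cite{AB}, with $\alpha=\max_i\alpha_i$, the guarantee becomes $1/(\alpha+\theta+\theta/M)$. The policy need not know any arrival or decay rate.

\section{Randomized case}

Randomization protects a policy against the modified traffic, but not against the advantage of Lemma~4.

\medskip\noindent\textbf{Theorem 2} Let $K>M\ge1$.

\smallskip\noindent(1) Let $B$ be such that $\varepsilon:=(1/M+4B/K)^{1/3}<1$. On traffic in which no source ever has more than $B$ live items, there is a randomized policy with competitive ratio at least
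\[
(1-\varepsilon)^2\,\frac{1-e^{-\theta}}{\theta}.
\]

\noindent(2) No randomized policy is $c$-competitive with $c>1/\theta$, even if no source ever has more than $5\kappa$ live items.

\medskip

In the basic traffic a source has at most $n+\lceil\kappa\rceil\le5\kappa$ items, because $n<\sqrt2\,\kappa+1$. So Theorem~1(2) also holds under this restriction. For $B=5\kappa$ we have $\varepsilon=(21/M)^{1/3}$. Since $(1-e^{-\theta})/\theta>1/(1+\theta)$, randomized policies are strictly better than deterministic ones on this class of traffic once $M$ is large.

\medskip\noindent\textbf{Proof:} (1) We first build a deterministic fractional schedule. Let $b(y):=1-e^{\theta(y-1)}$. Each item has a level $y_r(t)$, with $y_r(a_r-1)=0$. In period $t$ choose $z(t)\in P_t$ to maximize the concave function
\[
z\mapsto\sum_r\phi_r(t)\int_{y_r(t-1)}^{y_r(t-1)+z_r}b(u)\,du ,
\]
taking $z_r(t)=0$ when $\phi_r(t)=0$. Put $y_r(t)=y_r(t-1)+z_r(t)$. Since $b<0$ on $(1,\infty)$, the levels never exceed $1$. Thus the weights $w_r(t):=\phi_r(t)b(y_r(t))$ are nonnegative and nonincreasing. They form the gradient at the maximizer, so $\sum_rw_r(t)z_r(t)=\Phi_t(w(t))$. The fractional reward is therefore
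\[
F:=\sum_{t\le H}\sum_r\phi_r(t)z_r(t)
=\sum_{t\le H}\Phi_t(w(t))+\sum_r\sum_{t\le H}\phi_r(t)z_r(t)e^{\theta(y_r(t)-1)} .
\]
Take an optimal schedule and write $Y_r=y_r(t_r)$ for $r\in O$. By Lemma~3, the first term on the right is at least
\[
\frac1\theta\sum_{r\in O}\phi_r(t_r)\big(1-e^{\theta(Y_r-1)}\big).
\]
In the second term keep only $r\in O$ and $t\le t_r$. Since $\phi_r$ is nonincreasing and the exponential is increasing, this term is at least
\[
\sum_{r\in O}\phi_r(t_r)\int_0^{Y_r}e^{\theta(u-1)}du
=\frac1\theta\sum_{r\in O}\phi_r(t_r)\big(e^{\theta(Y_r-1)}-e^{-\theta}\big).
\]
Adding the two bounds gives $F\ge\theta^{-1}(1-e^{-\theta})\OPT_H$.

We now round this schedule online. Put
\[
S_i(t):=(1-\varepsilon)\sum_{s\le t}\ \max_{r:\,i(r)=i}z_r(s),
\]
and draw independent phases $\omega_i$, uniform on $[0,1)$. Source $i$ \emph{requests a crawl} in period $t$ if $(S_i(t-1),S_i(t)]$ contains a point of $\omega_i+\mathbb Z$. For an item $r$ of source $i$, let $U_r$ be the distance from $S_i(a_r-1)$ to the next point of $\omega_i+\mathbb Z$ on its right. It is uniform on $(0,1]$. The item \emph{requests indexing} in period $t$ if
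\[
(1-\varepsilon)y_r(t-1)<U_r\le(1-\varepsilon)y_r(t).
\]
This happens in at most one period, and in period $t$ with probability $(1-\varepsilon)z_r(t)$. If a period has at most $M$ crawl requests, the policy executes all of them. If it has at most $K$ indexing requests, the policy indexes every requesting item that has been fetched. When either limit is exceeded, the corresponding requests are ignored.

Condition on a value of $\omega_i$ for which $r$ requests indexing in period $t$. Then $U_r\le S_i(t)-S_i(a_r-1)$, so source $i$ requests a crawl in some period $s\in[a_r,t]$ determined by $\omega_i$. Only live items make requests, so source $i$ makes at most $B$ indexing requests in period $t$. Hence $r$ is indexed in period $t$ unless the other sources make at least $M$ crawl requests in period $s$, or more than $K-B$ indexing requests in period $t$.

Both counts are sums of independent terms, one per source, and do not depend on $\omega_i$. The first has mean at most $(1-\varepsilon)M$ and variance at most $M$. The second has terms in $[0,B]$, mean at most $(1-\varepsilon)K$ and variance at most $BK$. Also $B\le\varepsilon K/2$. By Chebyshev's inequality, the probability of failure is at most
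\[
\frac{M}{(\varepsilon M)^2}+\frac{BK}{(\varepsilon K/2)^2}=\varepsilon .
\]
It follows that $E[R_H]\ge(1-\varepsilon)^2F$.

(2) In the basic traffic choose a uniformly random set $G$ of $g:=M(K-M)$ bulk sources. Let all items of the other bulk sources drop to zero after the opening phase. By Lemma~4, $\OPT_{H_0}\ge\theta A$ for every $G$.

A policy earns at most $K(K-M)$ during the opening phase. It earns at most $M^2j$ from the items it first fetches in phase $j$. Any other reward comes from long items of sources in $G$ that it crawled during the opening phase. It makes at most $g$ crawls in that phase, independently of $G$. Hence $E[R_{H_0}]\le A+ng^2/Q$ on average over $G$, and so also for some fixed $G$. Now let $Q\to\infty$. \hfill$\Box$

\section{Linked pages}

Work can be carried between periods in another way. A crawler that follows links may descend into a site over several periods. We study this effect on its own, with no indexing constraint.

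Content now arrives in \emph{threads}. A thread is a rooted tree of at most $B$ pages, all published in the same period. Pages have nonincreasing values $\phi_r(t)$. The controller sees the published trees and the current values. It may fetch $M>B$ pages per period, each after its parent, possibly within the same period. A page earns its current value when it is first fetched.

A \emph{branch} is a nonempty connected set of unfetched pages whose top page is a root or has a fetched parent. The \emph{branch policy} repeatedly finds a branch of largest average current value and fetches it. It ends the period when that branch exceeds the remaining capacity, or when no branch is left. This is the classical index rule for sequencing with tree precedence constraints \cite{Horn}, applied to the current values.

\medskip\noindent\textbf{Theorem 3} In this model the branch policy is $\big(1+\frac{eM}{M-B}\big)^{-1}$-competitive. No deterministic policy has a ratio above $\big(1+\frac{e\ln(B+1)}{\ln B+3}\big)^{-1}$. Thus the optimal deterministic ratio tends to $1/(1+e)$ as $B\to\infty$ and $B/M\to0$.

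\medskip\noindent\textbf{Proof:} Suppose that the policy has just fetched a branch $T$. Any branch $T'$ now present either was a branch before, or hangs from $T$, in which case $T\cup T'$ was a branch. In both cases the average of $T'$ is at most that of $T$. Let $g_t$ be the average of the branch at which period $t$ stops, or zero if none is left. It follows that the policy earns at least $(M-B)g_t$ in period $t$.

Put $w_r(t)=\phi_r(t)$ if $r$ is unfetched at the end of period $t$, and $w_r(t)=0$ otherwise. Let $S$ be a subset of a published thread that contains the parent of each of its non-root pages. Its unfetched part is a disjoint union of branches, so
\begin{equation}\label{branch}
\sum_{r\in S}w_r(t)\le g_t|S| .
\end{equation}
Let an optimal schedule fetch pages $1,\dots,m$ of some thread, in this order, in periods $t_1\le\dots\le t_m$. For $0<x\le m$ put $S_x=\{j\le m: j\le ex\}$. Then (\ref{branch}) applies to $S_x$. For $x\in[j/e,j]$ we have $j\in S_x$ and $t_{\lceil x\rceil}\le t_j$. Since $\int_{j/e}^jdx/x=1$,
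\[
\sum_{j=1}^mw_j(t_j)\le\int_0^m\sum_{j\in S_x}w_j(t_{\lceil x\rceil})\,\frac{dx}x
\le e\int_0^mg_{t_{\lceil x\rceil}}\,dx=e\sum_{j=1}^mg_{t_j}.
\]
Summed over all threads, the right hand side is at most $eM\sum_{t\le H}g_t\le eMR_H/(M-B)$. The first claim follows as in (\ref{split}).

For the second claim, publish $M(B+1)$ paths of $B$ pages in period $1$. The $j$th page of each path has value $\ln(1+1/j)$ through period $j$, and zero afterwards. When the policy first enters a path in a period $t\le B$, let the pages it fetches there in that period keep their current values through period $2B$. Let the other pages of that path be worthless from period $t+1$ on.

The policy then earns only from paths it enters for the first time, and only up to period $B$. In period $t$ the first $m$ pages of such a path are worth zero if $m<t$. Otherwise they are worth
\[
\ln\frac{m+1}t\le\frac{m+1}{et}\le\frac me\Big(\frac1t+\frac1{t^2}\Big).
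\]
Hence its reward is $R\le M(\ln B+3)/e$. At least $M$ paths are not entered in the first $B$ periods. Another schedule advances along $M$ of them by one page per period and earns $M\ln(B+1)$. It then repeats the first $B$ periods of the policy and earns at least $R$. So $\OPT_{2B}\ge M\ln(B+1)+R$, which gives the bound. \hfill$\Box$

\section{Numerical examples}

Table~\ref{tab} lists the constants of Theorems~1 and~2, rounded to three decimals. The first column already shows a loss relative to the ratio $1/2$ of a crawler with no engine. The loss grows with $K/M$ in the table because the worst traffic scales with $K$. In the last three columns even randomized policies stay below $1-1/e$, the usual constant of online allocation.

\begin{table}[ht]
\caption{Competitive ratios for large $M$}
\label{tab}
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$K/M$ & 2 & 3 & 5 & 10 & $\to\infty$\\
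\hline
$\theta$ & 1.400 & 1.500 & 1.585 & 1.646 & 1.707\\
\hline
Deterministic, optimal & 0.417 & 0.400 & 0.387 & 0.378 & 0.369\\
\hline
Randomized, achieved if $B=o(K)$ & 0.538 & 0.518 & 0.502 & 0.490 & 0.480\\
\hline
Randomized, upper bound $1/\theta$ & 0.714 & 0.667 & 0.631 & 0.607 & 0.586\\
\hline
\end{tabular}
\end{center}
\end{table}

For $M=2$ and $K=4$ we have $n=2$, and the basic traffic lasts six periods. A deterministic policy earns $R\le20$ on the modified traffic. The clairvoyant earns $20$ directly, $8$ from the queue, and then $R$ by repeating the policy. The ratio is at most $20/48=5/12$.

A crawling index that ignores the engine need not have any positive guarantee. Take two sources and $M=1$ in the deterministic model of \cite{AB}, and let $u_i$ be the expected value that source $i$ adds per period. The Whittle index of source $1$ is at least $(1-\alpha_1)u_1$, and that of source $2$ is at most $u_2/(1-\alpha_2)$. If $u_1$ is large enough, only source $1$ is crawled. Now keep $u_1$ fixed, and let the items of source $1$ become more numerous while their common initial value $\xi_1$ tends to zero. The indices do not change. The engine earns at most $K\xi_1\to0$ per period, whereas crawling source $2$ would earn a fixed positive amount on average.

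\section{Conclusions and future works}

For observed, nonincreasing and otherwise arbitrary item values, we have determined the best deterministic competitive ratio of a crawler with an indexing engine. The result is exact for $M=1$ and accurate to a term of order $1/M$ in general. The policy for general $M$ ranks each source by the value it offers in excess of the current price of indexing.

Several questions are left open. We have not found the exact deterministic ratio for fixed $M\ge2$. For randomized policies our two bounds differ by the factor $1-e^{-\theta}$ even in the limit, and the positive result needs small sources. We have treated links and the engine separately. It would also be useful to know how much can be gained when the decay rates are known, and what can be guaranteed when a source reveals its items only on being crawled.

\end{document}
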